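\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
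\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sign Identification and Dual Extrapolation\\
for Degenerate Sparse Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Generalized Linear Models (GLMs) are commonly fitted by proximal gradient descent or cyclic coordinate descent.
Under a non-degeneracy condition, these solvers find the signs of a solution in finite time.
Their dual iterates then follow a Vector AutoRegressive (VAR) model, on which dual extrapolation rests.
Existing ways of recovering the exact support without this condition require an error bound instead.
In this paper, we show that a parameter-free working set policy gives both solvers finite sign identification for every non-negative convex loss with Lipschitz gradient.
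Neither non-degeneracy, nor uniqueness, nor an error bound is needed.
Under quadratic growth around a unique solution, the identification time is logarithmic in the smallest non-zero coefficient, however close the problem is to degeneracy.
Some change to the solver is necessary: on a fixed, nearly orthonormal Lasso problem, it is undecidable whether plain coordinate descent identifies the signs from a given starting point.
Finally, we obtain the VAR model for degenerate problems, and extend it to the multitask Lasso.
\end{abstract}

\section{Introduction}

The Lasso \citep{Tibshirani96}, sparse logistic regression and their group and multitask variants are used because their solutions have few non-zero coefficients.
Whether a solver finds these coefficients in finite time therefore matters, both for reading the model and for speeding up the end of the computation.
\citet[Thm.~9]{Massias20} proved that cyclic coordinate descent (CD) eventually has the signs of its limit, as \citet{Hale08} had done for proximal gradient descent (PG).
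They deduced that the dual iterates $X\beta^{(t)}$ form an asymptotic Vector AutoRegressive (VAR) sequence, which can be extrapolated into a better certificate of optimality.
They left the multitask Lasso open.

Their theorem assumes \emph{non-degeneracy}: the dual constraint of every zero coefficient must be slack.
The same condition underlies the extensions to other penalties \citep{Liang17,Klopfenstein20,Bertrand22}, and the known bounds on the identification time diverge as the slack vanishes \citep{Nutini19,Sun19}.
The condition fails, for instance, wherever a feature enters or leaves a regularization path of unique solutions.
Three lines of work address degenerate problems:
\begin{itemize}
\item \emph{enlarged identification} places the support of the iterates between the support of the solution and the set of saturated dual constraints \citep{Hale08,Fadili18,Garrigos20}; see also \citet{Diaz26} on primal-dual methods,
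\item \emph{active set methods} for box constraints can be made to stay in one face by leaving faces reluctantly, for convex quadratics \citep{Friedlander94,Dostal97} or under a strong second order condition \citep{Hager06},
\item \emph{thresholding rules} recover the exact support by comparing each coefficient with a quantity that vanishes more slowly than the error \citep{Facchinei98}. The closest result to ours is that of \citet{Xia26}, whose thresholded index set converges to the support of the limit. They allow non-convex objectives, which we do not, but they need a Kurdyka--{\L}ojasiewicz exponent.
\end{itemize}

In this paper, we remove non-degeneracy from the theorem of \citet{Massias20} without putting an error bound in its place.
The PG and CD updates are unchanged, but they are run inside a working set policy.
Its threshold does not vanish: it is recalibrated only after the working set has been proved wrong, and we show that this happens finitely often.
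We obtain:
\begin{itemize}
\item finite sign identification for every non-negative convex loss with Lipschitz gradient (Theorem~\ref{thm:main}),
\item a proof that plain CD has no such guarantee: its dual iterates may fail to be an asymptotic VAR sequence (Proposition~\ref{prop:example}), and identification is undecidable (Theorem~\ref{thm:undecidable}),
\item under quadratic growth, a bound on the identification time in which the slack does not appear (Theorem~\ref{thm:time}),
\item the VAR model with a quadratic remainder, for degenerate problems and for the multitask Lasso (Proposition~\ref{prop:var}).
\end{itemize}

Section~\ref{sec:framework} sets up the problem and proves sign identification.
Section~\ref{sec:lasso} studies plain CD on degenerate Lasso problems.
Section~\ref{sec:glm} turns to identification times, the VAR model and extrapolation.

\paragraph{Notation}
We write $[p]=\{1,\dots,p\}$.
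A vector $\beta$ consists of $p$ blocks $\beta_j$, and $\supp\beta=\{j:\beta_j\neq0\}$.
The design $X=[X_1|\dots|X_p]$ has $n$ rows and is split accordingly, with all $X_j\ne0$.
A set in subscript selects blocks, and $\nabla_j$ is the gradient with respect to block $j$.
The symbol $\norm{\cdot}$ stands for the Euclidean or the spectral norm, $(\cdot)_+$ for the entrywise positive part, and $\one$ for a vector of ones.
Block soft-thresholding is $\ST(u,\nu)=(1-\nu/\norm{u})_+\,u$, with $\ST(0,\nu)=0$.
We set $\sign 0=0$.

\section{Sparse GLMs, working sets and sign identification}
\label{sec:framework}

\begin{definition}[Sparse GLM]
Let $\lambda>0$, and let $F:\bbR^n\to[0,\infty)$ be convex with a $1/\gamma$-Lipschitz gradient.
With $f(\beta)=F(X\beta)$, the problem is
\begin{equation}\label{pb}
\hb\in\argmin_\beta\ \cP(\beta)\,,\qquad \cP(\beta)=f(\beta)+\lambda\sum_{j=1}^p\norm{\beta_j}\,.
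\end{equation}
A solution $\hb$ is \emph{non-degenerate} if $\norm{\nabla_jf(\hb)}<\lambda$ whenever $\hb_j=0$.
\end{definition}

Scalar blocks give the $\ell_1$ penalty, with for example the quadratic, logistic or Huber loss.
Larger blocks give the group Lasso and, after vectorization, the multitask Lasso.

Given a starting point $\beta^{(0)}$, we put
\[
\cL=\{\beta:\cP(\beta)\le\cP(\beta^{(0)})\}\,,\qquad R=\cP(\beta^{(0)})/\lambda\,.
\]
Since $F\geq0$, we have $\norm\beta\le R$ on $\cL$.
For $\cW\subset[p]$, let $\cP_\cW$ be the restriction of $\cP$ to vectors supported in $\cW$, and $\hP_\cW$ its minimum.
We write $\hP=\hP_{[p]}$, and call $\cW$ \emph{sufficient} if $\hP_\cW=\hP$.

An \emph{epoch on $\cW$} starts from a vector supported in $\cW$ and performs, for each $j\in\cW$,
\begin{equation}\label{eq:update}
\beta_j\leftarrow\ST\big(\beta_j-\nabla_jf(\beta)/L_j,\ \lambda/L_j\big)\,.
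\end{equation}
Let $L=\norm X^2/\gamma$.
In PG the updates are simultaneous and $L_j=L$.
In CD they are made in increasing order of $j$, and $L_j=\norm{X_j}^2/\gamma$.
The \emph{plain} solvers repeat epochs on $[p]$.
We set $\ell=\min_jL_j$, with $M=L$ for PG and $M=(1+\sqrt p)L$ for CD, so that $\ell\le L\le M$.
The following estimates are standard.

\begin{lemma}\label{lem:epoch}
Let an epoch on $\cW$ map $\beta$ to $\beta^+$, and let $\delta=\norm{\beta^+-\beta}$. Then
\begin{equation}\label{eq:decrease}
\cP(\beta^+)\le\cP(\beta)-\tfrac\ell2\delta^2\,,
\end{equation}
and there is $v\in\partial\cP_\cW(\beta^+)$ with $\norm v\le M\delta$. If $\beta\in\cL$, then
\begin{equation}\label{eq:gap}
\cP(\beta^+)-\hP_\cW\le2RM\delta\,.
\end{equation}
\end{lemma}

\begin{proof}
Each update minimizes an $L_j$-strongly convex upper bound on $\cP$ that is exact at the current point, which gives \eqref{eq:decrease}.
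Let $\beta^{[j]}$ be the point at which the gradient is evaluated for block $j$.
By the optimality condition of \eqref{eq:update}, the blocks
\[
v_j=\nabla_jf(\beta^+)-\nabla_jf(\beta^{[j]})-L_j(\beta_j^+-\beta_j)\,,\qquad j\in\cW\,,
\]
form a subgradient of $\cP_\cW$ at $\beta^+$.
For CD, $\norm{\beta^+-\beta^{[j]}}\le\delta$ gives $\norm v\le(\sqrt p+1)L\delta$.
For PG, $\norm v\le L\delta$ because $\Id-\nabla f/L$ is non-expansive.
Finally, $\beta^+$ and the minimizers of $\cP_\cW$ lie in $\cL$, so \eqref{eq:gap} follows from convexity.
\end{proof}

Gap Safe rules \citep{Ndiaye17} enclose the dual solution in a ball in order to discard features.
The same kind of ball, built for the restricted problem, can prove that a working set is too small.
Fix a minimizer $\hb^\cW$ of each $\cP_\cW$, and let
\[
\nu_\cW=\max_{j\notin\cW}\norm{\nabla_jf(\hb^\cW)}-\lambda\,,\qquad \nu_{[p]}=-\infty\,.
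\]
By the optimality conditions of \eqref{pb}, $\cW$ is sufficient if and only if $\nu_\cW\le0$.

\begin{proposition}[Safe release rule]\label{prop:release}
In the setting of Lemma~\ref{lem:epoch} with $\beta\in\cL$, consider the condition
\begin{equation}\label{eq:test}
\exists j\notin\cW:\quad\norm{\nabla_jf(\beta^+)}>\lambda+2\sqrt{LMR\delta}\,.
\end{equation}
It never holds if $\cW$ is sufficient. It holds whenever $4\sqrt{LMR\delta}<\nu_\cW$.
\end{proposition}

\begin{proof}
We use in turn that $f$ is convex and $L$-smooth, that $\hb^\cW$ minimizes $\cP_\cW$, and \eqref{eq:gap}:
\begin{align*}
\norm{\nabla f(\beta^+)-\nabla f(\hb^\cW)}^2
&\le2L\big(f(\beta^+)-f(\hb^\cW)-\langle\nabla f(\hb^\cW),\beta^+-\hb^\cW\rangle\big)\\
&\le2L\big(\cP(\beta^+)-\hP_\cW\big)\le4LMR\delta\,.
\end{align*}
Both claims follow from the triangle inequality.
\end{proof}

We can now state the policy.
Leaving a face only when it is provably suboptimal is an idea of \citet{Friedlander94} and \citet{Dostal97}.
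We combine it with the removal of small blocks, at a level $\eta$ that stays fixed until the next such proof.

\begin{algo}[PG or cyclic CD with safe working sets]\label{alg}
Start with $\cW=[p]$, $\tau=0$ and $\eta$ unset. For $t=1,2,\dots$:
\begin{enumerate}
\item Run one epoch on $\cW$ from $\beta^{(t-1)}$, and call the result $\tb^{(t)}$. Set $\delta_t=\norm{\tb^{(t)}-\beta^{(t-1)}}$ and $\beta^{(t)}=\tb^{(t)}$.
\item If $t<2\tau$, go to the next $t$. Otherwise, $t$ is called an \emph{inspection}.
\item \emph{Calibration.} If $\eta$ is unset, set $\eta=\ell\delta_t/(5M\sqrt p)$ and $\tau=t$.
\item \emph{Release.} If \eqref{eq:test} holds for $(\tb^{(t)},\delta_t)$, set $\cW=[p]$ and $\tau=t$, unset $\eta$, and go to the next $t$.
\item \emph{Pruning.} Let $Z=\{j\in\cW:\norm{\tb^{(t)}_j}\le(1+1/t)\eta\}$. If $Z\neq\emptyset$, set $\beta^{(t)}_Z=0$, remove $Z$ from $\cW$, and set $\tau=t$.
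\end{enumerate}
\end{algo}

An iteration costs one epoch on $\cW$ and at most one more gradient, hence the same order as a plain epoch.
Pruning may increase the objective, but the calibration limits the total increase.

\begin{lemma}\label{lem:budget}
If a calibration takes place at time $s$, then for all $t\ge s$,
\begin{equation}\label{eq:budget}
\cP(\beta^{(t)})\le\cP(\tb^{(s)})+\tfrac\ell2\delta_s^2\le\cP(\beta^{(s-1)})\,.
\end{equation}
In particular, all the $\beta^{(t)}$ and $\tb^{(t)}$ belong to $\cL$.
\end{lemma}

\begin{proof}
The second inequality is \eqref{eq:decrease}.
Let $z_t=\tb^{(t)}-\beta^{(t)}$ be the part removed at time $t$, and let $v$ be the subgradient at $\tb^{(t)}$ given by Lemma~\ref{lem:epoch}.
Removing $z_t$ lowers the penalty by exactly $\langle v-\nabla f(\tb^{(t)}),z_t\rangle$.
By smoothness of $f$, Young's inequality and $L\le M^2/\ell$,
\begin{align}
\cP(\beta^{(t)})&\le\cP(\tb^{(t)})-\langle v,z_t\rangle+\tfrac L2\norm{z_t}^2
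\le\cP(\tb^{(t)})+\tfrac\ell4\delta_t^2+\tfrac{3M^2}{2\ell}\norm{z_t}^2\label{eq:prune1}\\
&\le\cP(\beta^{(t-1)})+\tfrac{3M^2}{2\ell}\norm{z_t}^2\,.\label{eq:prune2}
\end{align}
Let $s'\le\infty$ be the time of the next calibration.
During $s\le t<s'$, each block is pruned at most once, and then has norm at most $2\eta$. Hence
\[
\tfrac{3M^2}{2\ell}\sum_{s\le t<s'}\norm{z_t}^2\le\tfrac{3M^2}{2\ell}\,4p\eta^2=\tfrac{6\ell}{25}\delta_s^2\le\tfrac\ell4\delta_s^2\,.
\]
Using \eqref{eq:prune1} at time $s$ and \eqref{eq:prune2} afterwards gives \eqref{eq:budget} for $s\le t<s'$.
This range includes $t=s'-1$, so induction over the later calibrations extends the bound to all $t\ge s$.
The last claim follows because a calibration takes place at $s=1$.
\end{proof}

\begin{theorem}[Sign identification without non-degeneracy]\label{thm:main}
Run Algorithm~\ref{alg}, with PG or CD, on any instance of \eqref{pb} and from any starting point.
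The iterates are bounded and $\cP(\beta^{(t)})\to\hP$, so that every cluster point is a solution.
There exist $T\in\mathbb N$ and $\cS\subset[p]$ such that, for every $t\ge T$ and every cluster point $\hb$:
\begin{enumerate}
\item $\beta^{(t+1)}$ is obtained from $\beta^{(t)}$ by one epoch on $\cS$, with no pruning,
\item $\supp\beta^{(t)}=\supp\hb=\cS$,
\item if the blocks are scalar, $\sign\beta^{(t)}=\sign\hb$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps_t=\cP(\beta^{(t)})-\hP$.
Let $\Gamma\in(0,\infty]$ be the minimum of $\hP_\cW-\hP$ over the finitely many sets $\cW$ that are not sufficient.

We first show that there are finitely many calibrations.
A calibration at time $s>1$ follows a release at time $s/2$, and the iterations $s/2<t<s$ are plain epochs.
For these, \eqref{eq:decrease} and \eqref{eq:gap} give $\eps_t^2\le(8R^2M^2/\ell)(\eps_{t-1}-\eps_t)$.
We sum over $t$, using that $\eps_t$ is non-increasing on this range and that $\eps_{s/2}\le\eps_0$:
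\[
(s/2-1)\,\eps_{s-1}^2\le8R^2M^2\eps_0/\ell\,.
\]
If there were infinitely many calibrations, one of them would therefore have $\eps_{s-1}<\Gamma$.
By Lemma~\ref{lem:budget}, $\eps_t<\Gamma$ for all $t\ge s$.
The working set always contains the support of the current iterate, so every later working set would be sufficient.
By Proposition~\ref{prop:release} there would be no further release, hence no further calibration, a contradiction.

Let $s$ be the last calibration and $\eta$ the level it sets.
If $\eta=0$, then $\delta_s=0$ and $\tb^{(s)}$ is a solution by \eqref{eq:gap}.
Pruning removes exactly its zero blocks, and by \eqref{eq:decrease} the iterates never move again.
All the claims hold in this case.

Suppose that $\eta>0$.
There is no release after $s$, so the working set can only shrink, and it is eventually equal to a fixed set $\cS$.
Then $\tau$ is constant, and every large $t$ is an inspection at which nothing is pruned:
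\begin{equation}\label{eq:separated}
\norm{\beta_j^{(t)}}>\eta\quad(j\in\cS)\,,\qquad\beta^{(t)}_j=0\quad(j\notin\cS)\,.
\end{equation}
By \eqref{eq:decrease}, $\delta_t\to0$.
If $\cS$ were not sufficient, we would have $\nu_\cS>0$, and Proposition~\ref{prop:release} would force a release.
So $\cS$ is sufficient, and $\eps_t\to0$ by \eqref{eq:gap}.
By \eqref{eq:separated}, every cluster point has support $\cS$.
Finally, a scalar block satisfying \eqref{eq:separated} cannot change sign once $\delta_t<2\eta$, and its cluster values have that same sign.
\end{proof}

\begin{remark}[Why the threshold must not vanish]
Take $n=p=1$, $X=\lambda=\gamma=1$ and $F'=g-1$.
Here $g$ is non-decreasing, $1$-Lipschitz, unbounded, zero on $(-\infty,0]$ and positive elsewhere.
The only solution is $0$, and on positive numbers the plain iteration is $\beta\leftarrow\beta-g(\beta)$.
Fix any threshold that is a prescribed vanishing function of the time or of the step length.
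If $g$ is flat enough at $0$, the iterates eventually stay above this threshold, and the coefficient is wrongly declared non-zero.
Rules of this kind thus need some control of the growth of $\cP$.
\end{remark}

\section{The limits of plain coordinate descent: the Lasso case}
\label{sec:lasso}

In this section $F(u)=\frac12\norm{y-u}^2$, the blocks are scalar, and the columns $x_j$ of $X$ have unit norm.
It is well known that a degenerate coefficient may tend to zero without reaching it.
We show that much more can go wrong for plain CD, starting with the VAR model.

\begin{definition}[VAR sequence, after {\citealp{Massias20}}]
A sequence $(r^{(t)})$ with limit $\hat r$ is an \emph{asymptotic VAR sequence} if, for some matrix $A$,
\[
r^{(t+1)}-\hat r=A(r^{(t)}-\hat r)+o(\norm{r^{(t)}-\hat r})\,.
\]
It is a \emph{VAR sequence} if the remainder is zero.
\end{definition}

\begin{proposition}\label{prop:example}
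Let $\lambda=1$, $y=(2,0,3,0)$ and
\[
x_1=\tfrac12(1,-1,1,1),\quad x_2=\tfrac12(1,-1,1,-1),\quad x_3=(1,0,0,0),\quad x_4=(0,1,0,0)\,.
\]
For plain CD started at $0$, the signs change infinitely often, and $(X\beta^{(t)})$ is not an asymptotic VAR sequence.
\end{proposition}

\begin{proof}
The matrix $X$ is invertible, and $\hb=(1,1,0,0)$ satisfies $X^\top(y-X\hb)=\one$, so $\hb$ is the unique solution.
Let $e=\beta-\hb$ and $u=\beta_3-\beta_4$. The four updates read
\[
e_1\leftarrow-\tfrac{e_2+u}2\,,\quad e_2\leftarrow-\tfrac{e_1+u}2\,,\quad
\beta_3\leftarrow\big(-\tfrac{e_1+e_2}2\big)_+\,,\quad\beta_4\leftarrow\big(\tfrac{e_1+e_2}2\big)_+\,,
\]
provided that each of these fractions lies in $(-1,1)$.
The first epoch gives $(e_1,e_2,u)=(\frac12,-\frac14,-\frac18)$, and by induction all the fractions lie in $[-\frac12,\frac12]$.
After each epoch $\beta_3+\beta_4=|u|$, and $(e_2,u)$ has been multiplied by
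\[
\begin{pmatrix}1/4&-1/4\\1/8&3/8\end{pmatrix}.
\]
This matrix has eigenvalues $\rho e^{\pm i\alpha}$, with $\rho^2=1/8$ and $\cos\alpha=5/(4\sqrt2)$.
Since $2\cos2\alpha=9/8$ is not an algebraic integer, $\alpha/\pi$ is irrational.
From $u^{(0)}=0\ne u^{(1)}$ we get $u^{(t)}=c\rho^t\sin(\alpha t)$ with $c\neq0$, which proves the first claim.
Also $\norm{e^{(t)}}=O(\rho^t)$.

Suppose that $(X\beta^{(t)})$ is an asymptotic VAR sequence, and let $\sum_{k=0}^4\chi_kz^k$ be the monic characteristic polynomial of its matrix.
By the Cayley--Hamilton theorem, $\sum_k\chi_kXe^{(t+k)}=o(\rho^t)$.
As $|u^{(t)}|$ is a linear function of $Xe^{(t)}$, the function
\[
\varphi(x)=\sum_{k=0}^4\chi_k\rho^k\,|\sin(x+k\alpha)|
\]
satisfies $\varphi(\alpha t)\to0$.
Every tail of $(\alpha t)$ is dense modulo $\pi$, so $\varphi=0$.
But at $x=-4\alpha$ the last term has a corner and the other terms are smooth, a contradiction.
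\end{proof}

One could hope to replace non-degeneracy by a checkable condition that is both necessary and sufficient.
No such condition exists, because plain CD can run arbitrary programs.
Recurrent networks are known to do so \citep{Siegelmann95}, and so are networks with symmetric weights when an external clock is supplied \citep{Sima00}.
A Gram matrix is symmetric too, so each signal sends an echo back to its source.
In the next construction the cyclic order serves as the clock, and one extra coordinate per layer suppresses the echo.

\begin{lemma}\label{lem:simulation}
Let $V\in\mathbb Q^{m\times m}$ and $\zeta\in(0,1)$.
There is a Lasso problem with rational data, $p=3(m+1)$, $\lambda=1$, $\norm{X^\top X-\Id}\le\zeta$ and unique solution $0$, which has the following property.
Let $w_0\in\mathbb Q^m$ be non-negative, and $w_{k+1}=(Vw_k)_+$.
From a point $\beta^{(0)}\in([0,1]\cap\mathbb Q)^p$ computable from $w_0$, plain CD reaches $0$ in finite time if some $w_k$ is zero.
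Otherwise its support changes at every epoch.
\end{lemma}

\begin{proof}
Pick a rational $\omega$ with $0<\omega\le\zeta/(4m)$.
Multiplying $V$ and $w_0$ by positive numbers does not change which $w_k$ vanish.
So we may assume that $\sum_{i,j}|V_{ij}|\le\omega$ and $\norm{w_0}_1\le1$.

Split the coordinates into three layers $(a^i,h^i)\in\bbR^m\times\bbR$, with $i$ taken modulo $3$, in the order $a^0,h^0,a^1,h^1,a^2,h^2$.
Let $C$ be the symmetric matrix whose only non-zero blocks are
\[
C[a^i,a^{i+1}]=V\,,\qquad C[h^i,a^{i+1}]=\omega\one^\top\,,\qquad C[h^i,a^i]=-\omega\one^\top
\]
and their transposes.
Its diagonal is zero and its absolute row sums are at most $4m\omega\le\zeta$, so $\norm C\le\zeta$.
Take the rational $LDL^\top$ factorization of $\Id-C$, and write each pivot as a sum of four rational squares.
This gives a rational $X$ with $X^\top X=\Id-C$.
Let $y=X(\Id-C)^{-1}\one$. Then $X^\top y=\one$, so $0$ is the unique solution.

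On $[0,1]^p$, the CD update is $\beta_j\leftarrow\ST(1+(C\beta)_j,1)=((C\beta)_j)_+$, and it preserves this cube.
The entries of $a^i$ are not coupled to one another, so updating layer $i$ amounts to
\begin{equation}\label{eq:layer}
a^i\leftarrow\big(Va^{i+1}+V^\top a^{i-1}+\omega(h^{i-1}-h^i)\one\big)_+\,,\quad\text{then}\quad
h^i\leftarrow\omega\big(\norm{a^{i+1}}_1-\norm{a^i}_1\big)_+\,.
\end{equation}
Put $\sigma_k=\norm{w_k}_1$, so that $\sigma_{k+1}\le\omega\sigma_k$.
Define $h_0=\sigma_0$ and $h_{k+1}=\omega(\sigma_k-\sigma_{k+1})$.
Then $h_k\ge(1-\omega)\sigma_k$ and $h_{k+1}\le\omega\sigma_k$ for every $k$.

Say that CD is in state $k$ if the next layer to be updated is some $i$, layer $i+1$ holds $(w_k,h_k)$, and the two other layers are zero.
We choose $\beta^{(0)}$ to be in state $0$ with $i=0$.
From state $k$, \eqref{eq:layer} writes $(w_{k+1},h_{k+1})$ into layer $i$.
Layer $i+1$ is updated next. Since layer $i+2$ is zero, the argument of the first positive part is
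\[
V^\top w_{k+1}+\omega(h_{k+1}-h_k)\one\ \le\ \omega\big(\sigma_{k+1}+\omega\sigma_k-(1-\omega)\sigma_k\big)\one\ \le\ \omega(3\omega-1)\sigma_k\one\ \le\ 0\,.
\]
So $a^{i+1}$ becomes zero, and then so does $h^{i+1}$.
This is state $k+1$, with $i+2$ in place of $i$.

Two epochs are six layer updates, and thus advance the state by three.
Hence $\beta^{(2t)}$ holds $(w_{3t},h_{3t})$ in layer $1$ and is zero elsewhere, whereas layer $1$ of $\beta^{(2t+1)}$ is zero.
If $w_k=0$, then $w_{k'}$ and $h_{k'}$ vanish for all $k'>k$.
Both claims follow.
\end{proof}

\begin{theorem}[Undecidability of sign identification]\label{thm:undecidable}
For every $\zeta\in(0,1)$, there is a Lasso problem with rational data and $\norm{X^\top X-\Id}\le\zeta$ such that:
\begin{enumerate}
\item no algorithm decides, given a rational $\beta^{(0)}\in[0,1]^p$, whether plain CD achieves sign identification, nor whether its signs are eventually constant,
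\item no computable function of $\beta^{(0)}$ bounds the identification time whenever that time is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
A counter machine has finitely many counters $c_r\in\mathbb N$ and finitely many instructions.
An \emph{increment} $i$ adds one to $c_{r(i)}$ and jumps to $n(i)$.
A \emph{test} $i$ jumps to $n_0(i)$ if $c_{r(i)}=0$; otherwise it subtracts one from $c_{r(i)}$ and jumps to $n_1(i)$.
The machine halts by jumping to a special label.
There is a machine for which halting, as a function of the initial counters, is undecidable \citep{Minsky67}.
By appending one loop per counter, we make it empty its counters before halting.

We use one variable $c_r$ per counter, one variable $q_i$ per instruction, and two more variables $u_i,z_i$ per test.
The halting label has no variable.
All are updated simultaneously:
\begin{align*}
c_r&\leftarrow\Big(c_r+\sum_{\text{increments }i:\,r(i)=r}q_i-\sum_{\text{tests }i:\,r(i)=r}q_i\Big)_+\,,\qquad
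u_i\leftarrow(q_i)_+\,,\qquad z_i\leftarrow(q_i-c_{r(i)})_+\,,\\
q_j&\leftarrow\Big(\sum_{i:\,n(i)=j}q_i+\sum_{i:\,n_0(i)=j}z_i+\sum_{i:\,n_1(i)=j}(u_i-z_i)\Big)_+\,.
\end{align*}
This map has the form $w\mapsto(Vw)_+$ with an integer matrix $V$.
Encode a configuration by the values of the counters, $q_i=1$ for the current instruction, and zero elsewhere.
An increment is then executed in one step.
A test takes two steps, between which $u_i=1$ and $z_i\in\{0,1\}$ records whether the counter was zero.
So $w_k\neq0$ as long as the machine runs, and $w_k=0$ once it has halted.
Lemma~\ref{lem:simulation} gives the first claim.
A computable bound would let us decide identification by running CD in rational arithmetic, which gives the second.
\end{proof}

\begin{remark}\label{rem:contrast}
The solution need not be zero.
Appending a unit feature $x$ that is orthogonal to the others, with $x^\top y=2$, adds a coefficient equal to $1$ and changes nothing else.
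On the resulting problem, Theorem~\ref{thm:time} below bounds the identification time of Algorithm~\ref{alg} by a single constant for all starting points in the unit cube.
\end{remark}

\section{Generalized linear models with quadratic growth}
\label{sec:glm}

\subsection{Identification time}

We call $\mu\in(0,\ell]$ a \emph{growth constant} if, for all $\cW\subset[p]$ and all $\beta\in\cL$ supported in $\cW$,
\begin{equation}\label{eq:growth}
\cP(\beta)-\hP_\cW\ge\tfrac\mu2\dist(\beta,\argmin\cP_\cW)^2\,.
\end{equation}
If $f$ is strongly convex, its modulus is a growth constant.
One also exists, whatever the design, under the next assumption, which the quadratic and logistic losses satisfy.

\begin{assumption}\label{ass:smooth}
$F$ is twice differentiable, and $\nabla^2F$ is locally Lipschitz and positive definite.
\end{assumption}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:smooth}, a growth constant exists.
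\end{lemma}

This is a known error bound \citep{Luo92,Zhou17}, whose short proof we recall.

\begin{proof}
There are finitely many sets $\cW$, and each $\cP_\cW$ is an instance of \eqref{pb}, so it is enough to treat $\cW=[p]$.
Let $\hb$ be a solution, $u_j=-\nabla_jf(\hb)/\lambda$ and $E=\{j:\norm{u_j}=1\}$.
We have $\norm{u_j}\le1$ and $\langle u_j,\hb_j\rangle=\norm{\hb_j}$.
So for $\beta\in\cL$, the suboptimality $\eps=\cP(\beta)-\hP$ is a sum of non-negative terms:
\begin{equation}\label{eq:split}
\eps=\big[F(X\beta)-F(X\hb)-\langle\nabla F(X\hb),X\beta-X\hb\rangle\big]+\lambda\sum_j\big(\norm{\beta_j}-\langle u_j,\beta_j\rangle\big)\,.
\end{equation}
As $F$ is strongly convex on the compact convex set $X\cL$, we get $\norm{X\beta-X\hb}^2=O(\eps)$.
Let $\mathcal K$ be the polyhedral cone of vectors whose block $j$ lies in $\bbR_+u_j$ for $j\in E$ and is zero otherwise.
Define $\beta'\in\mathcal K$ by $\beta'_j=\norm{\beta_j}u_j$ for $j\in E$.
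For $j\in E$,
\[
\norm{\beta_j-\beta_j'}^2=2\norm{\beta_j}\big(\norm{\beta_j}-\langle u_j,\beta_j\rangle\big)\le2R\eps/\lambda\,,
\]
and for $j\notin E$, $\norm{\beta_j}^2\le R\eps/(\lambda(1-\norm{u_j}))$.
Thus $\norm{\beta-\beta'}$ and $\norm{X\beta'-X\hb}$ are $O(\sqrt\eps)$.
The polyhedron $\{b\in\mathcal K:Xb=X\hb\}$ contains $\hb$, and by \eqref{eq:split} it consists of solutions.
The distance to a non-empty polyhedron is at most a constant times the violation of its constraints \citep{Hoffman52}.
So $\beta'$, and hence $\beta$, is within $O(\sqrt\eps)$ of a solution, uniformly over $\cL$.
\end{proof}

Given a growth constant, we set
\[
N=1+\frac{4M^2}{\mu\ell}\,,\qquad\text{so that}\qquad N\ge5\quad\text{and}\quad M/\mu\le N/4\,.
\]
For PG, $N=1+4L/\mu$.
Consider an epoch on $\cW$ from $\beta\in\cL$.
Convexity and Lemma~\ref{lem:epoch} give $\cP(\beta^+)-\hP_\cW\le M\delta\dist(\beta^+,\argmin\cP_\cW)$.
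With \eqref{eq:growth} and then \eqref{eq:decrease}, we deduce
\begin{gather}
\dist(\beta^+,\argmin\cP_\cW)\le\tfrac{2M}{\mu}\delta\le\tfrac N2\delta\,,\qquad
\cP(\beta^+)-\hP_\cW\le(N-1)\tfrac\ell2\delta^2\,,\label{eq:eb}\\
\cP(\beta^+)-\hP_\cW\le(1-1/N)\big(\cP(\beta)-\hP_\cW\big)\,.\label{eq:rate}
\end{gather}

\begin{theorem}[Identification time]\label{thm:time}
Suppose that \eqref{pb} has a growth constant and a unique solution $\hb\neq0$, degenerate or not.
Let $\bmin=\min\{\norm{\hb_j}:\hb_j\neq0\}$.
Then the three conclusions of Theorem~\ref{thm:main} hold for every
\[
t\ \ge\ 2^{11}\,N\log\frac{NpR}{\bmin}\,.
\]
\end{theorem}

\begin{proof}
Let $\cS=\supp\hb$. By uniqueness, $\cW$ is sufficient if and only if it contains $\cS$.
Put $\xi=NpR/\bmin\ge5$, $t_0=64N\log\xi$ and $\rho_t=e^{-t/(4N)}$.

Consider an inspection $t\ge t_0$, and let $\cW$ and $\tau$ have their values at the start of iteration $t$.
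The last $t-\tau\ge t/2$ epochs were run on $\cW$, with no pruning between them.
The first of them moved by at most $2R$, so by \eqref{eq:eb} it ended within $2N\ell R^2$ of $\hP_\cW$.
By \eqref{eq:rate} and \eqref{eq:decrease}, $\delta_t^2\le4NR^2(1-1/N)^{t/2-2}\le9NR^2\rho_t^2$.
Since $\rho_t\le\xi^{-16}$,
\begin{equation}\label{eq:smallstep}
\delta_t<\frac{\bmin^2}{4N^2R}\le\frac{\bmin}{4N^2}\,.
\end{equation}
We establish three facts about such inspections.

\medskip\noindent\emph{(a) If $\cW$ is not sufficient, a release occurs.}
At $\hb^\cW\in\cL$, the function $\cP$ has a subgradient that vanishes on $\cW$ and whose other blocks have norm at most $\nu_\cW$.
With \eqref{eq:growth} for the full problem, this gives
\[
\nu_\cW\sum_{j\notin\cW}\norm{\hb_j}\ \ge\ \hP_\cW-\hP\ \ge\ \frac\mu2\sum_{j\notin\cW}\norm{\hb_j}^2\ \ge\ \frac{\mu\bmin}2\sum_{j\notin\cW}\norm{\hb_j}\ >\ 0\,.
\]
Thus $\nu_\cW\ge\mu\bmin/2$.
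By \eqref{eq:smallstep}, $4\sqrt{LMR\delta_t}\le\mu N\sqrt{R\delta_t}<\mu\bmin/2$, and Proposition~\ref{prop:release} applies.

\medskip\noindent\emph{(b) If $\cW$ is sufficient and $\eta$ was calibrated at a time $s\in[t_0,t]$, no block of $\cS$ is pruned.}
For any sufficient $\cW$, \eqref{eq:eb} and \eqref{eq:smallstep} give
\begin{equation}\label{eq:close}
\norm{\tb^{(t)}-\hb}\le\bmin/4\,.
\end{equation}
By \eqref{eq:smallstep} at time $s$, $\eta\le\delta_s\le\bmin/4$.
So the blocks of $\cS$ have norm at least $3\bmin/4>2\eta$.

\medskip\noindent\emph{(c) If $\cW$ is sufficient, $\eta$ was calibrated at a time $s<t$, and no block of $\cS$ is pruned at time $t$, then the working set equals $\cS$ after iteration $t$ and never changes again.}
Here $s\le\tau$.
By \eqref{eq:budget} and \eqref{eq:eb}, $\cP(\beta^{(\tau)})-\hP\le N\ell\delta_s^2/2$.
Then \eqref{eq:rate}, \eqref{eq:growth} and the definition of $\eta$ give
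\begin{equation}\label{eq:relative}
\norm{\tb^{(t)}-\hb}\le\sqrt{N\ell/\mu}\;\delta_s\rho_t\le\tfrac52N\sqrt p\,\eta\rho_t\le\frac{\eta}{4t^2}\,.
\end{equation}
The last step uses $t^2e^{-t/(8N)}\le35N^2$, $e^{-t/(8N)}\le\xi^{-8}$ and $350N^3\sqrt p\le\xi^8$.
Hence every block of $\cW\setminus\cS$ is pruned.
Let $t'>t$ be a later inspection, up to which the working set has remained $\cS$.
There is no release at $t'$, and \eqref{eq:relative} holds at $t'$ too.
For $j\in\cS$ we know that $\norm{\tb_j^{(t)}}>(1+1/t)\eta$, so
\[
\norm{\tb_j^{(t')}}>\Big(1+\frac1t-\frac1{2t^2}\Big)\eta\ge\Big(1+\frac1{t'}\Big)\eta\,.
\]
Nothing is pruned at $t'$, and (c) follows by induction.

\medskip
Consecutive inspection times differ by a factor of at most two, so there is an inspection $t_1\in[t_0,2t_0]$.
From then on, each inspection is of one of three kinds.
\begin{itemize}
\item It is a calibration. By (b), $\cS$ is kept, and by (b) and (c) the working set is final after the next inspection.
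\item The working set is not sufficient. By (a), the next inspection is a calibration.
\item The working set is sufficient and $\eta$ was set earlier. Either (c) applies, or the next inspection is of the second kind.
\end{itemize}
So the working set is final and equal to $\cS$ by time $8t_1\le16t_0$, and $\tau$ no longer changes.
Every $t\ge32t_0$ is then an inspection without pruning, and \eqref{eq:close} gives the support and the signs.
\end{proof}

\begin{remark}[Comparison with known bounds]
Let $\hat\delta=\min_{j\notin\cS}(\lambda-\norm{\nabla_jf(\hb)})$ be the slack.
For strongly convex $f$, \citet{Nutini19} show that plain PG finds the zeros of $\hb$ within $(L/\mu)\log(2L\norm{\beta^{(0)}-\hb}/\hat\delta)$ iterations.
Theorem~\ref{thm:time} keeps the factor $L/\mu$ and removes $\hat\delta$.
This is impossible for plain PG.
With $X=\diag(1,2)$, $y=(1-\hat\delta,1)$, $\lambda=1$ and $\beta^{(0)}=(1,0)$, its first coefficient follows $\beta_1\leftarrow(3\beta_1-\hat\delta)_+/4$.
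It needs $\log(1+1/\hat\delta)/\log(4/3)$ iterations to vanish, whereas our bound stays bounded as $\hat\delta\to0$.
\end{remark}

\subsection{VAR structure for $\ell_1$ regularization and the multitask Lasso}

Once the support is identified, an epoch is a smooth map and can be linearized.
This was done at non-degenerate solutions by \citet{Liang17} for PG, and by \citet[Props.~10 and~17]{Massias20} and \citet{Klopfenstein20} for CD with scalar blocks.

\begin{proposition}[VAR for sparse GLMs]\label{prop:var}
Under Assumption~\ref{ass:smooth}, the iterates of Algorithm~\ref{alg} converge linearly to a solution $\hb$.
Let $\cS=\supp\hb$ and $e_t=\beta^{(t)}_\cS-\hb_\cS$. There is a matrix $B$ such that
\begin{equation}\label{eq:primalvar}
e_{t+1}=Be_t+O(\norm{e_t}^2)\,.
\end{equation}
If the blocks are scalar, or if $X_\cS$ is injective, there is a matrix $A$ such that
\begin{equation}\label{eq:dualvar}
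X\beta^{(t+1)}-X\hb=A(X\beta^{(t)}-X\hb)+O(\norm{X\beta^{(t)}-X\hb}^2)\,.
\end{equation}
For the Lasso, both remainders vanish for large $t$.
The plain solvers also converge linearly, and the same conclusions hold for them when their limit is non-degenerate.
\end{proposition}

\begin{proof}
Let $\eps_t=\cP(\beta^{(t)})-\hP$.
For large $t$, each iteration is an epoch on a fixed sufficient set.
This is Theorem~\ref{thm:main} for Algorithm~\ref{alg}, and is trivial for the plain solvers.
By Lemma~\ref{lem:growth} and \eqref{eq:rate}, $\eps_{t+1}\le(1-1/N)\eps_t$.
By \eqref{eq:decrease}, $\norm{\beta^{(t+1)}-\beta^{(t)}}^2\le2\eps_t/\ell$.
Summing the steps, the iterates converge to a solution $\hb$, with
\begin{equation}\label{eq:tail}
\norm{\beta^{(t)}-\hb}^2=O(\eps_t)\,.
\end{equation}
For large $t$, the support of $\beta^{(t)}$ is $\cS$.
For Algorithm~\ref{alg} this is again Theorem~\ref{thm:main}.
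For a plain solver with non-degenerate limit and $j\notin\cS$, the first argument of $\ST$ in \eqref{eq:update} eventually has norm below $\lambda/L_j$, so $\beta_j^{(t)}=0$.
Since $\cP_\cS$ is twice continuously differentiable near its minimizer $\hb$, we have $\eps_t=O(\norm{e_t}^2)$.
With \eqref{eq:tail}, this gives $\norm{e_{t+1}}=O(\norm{e_t})$.

For $j\in\cS$ and large $t$, the optimality condition of \eqref{eq:update} is
\begin{equation}\label{eq:implicit}
\nabla_jf(\beta^{[j]})+L_j\big(\beta_j^{(t+1)}-\beta_j^{(t)}\big)+\lambda\frac{\beta_j^{(t+1)}}{\norm{\beta_j^{(t+1)}}}=0\,.
\end{equation}
For PG, $\beta^{[j]}=\beta^{(t)}$.
For CD, $\beta^{[j]}$ agrees with $\beta^{(t+1)}$ before block $j$, and with $\beta^{(t)}$ from block $j$ on.
Define
\[
D=\nabla^2F(X\hb)\,,\quad G=X_\cS^\top DX_\cS\,,\quad
\Pi_j=\frac\lambda{\norm{\hb_j}}\Big(\Id-\frac{\hb_j\hb_j^\top}{\norm{\hb_j}^2}\Big)\,,\quad H=G+\diag(\Pi_j)\,.
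\]
Let $Q=\diag(L_j\Id+\Pi_j)$ for PG. For CD, add to it the strictly lower block triangular part of $G$.
In both cases $Q+Q^\top\succ0$, because $G\succeq0$, $\Pi_j\succeq0$ and $G_{jj}\preceq L_j\Id$.
Expanding \eqref{eq:implicit} around $\hb$ gives
\begin{equation}\label{eq:linear}
Q(e_{t+1}-e_t)+He_t=O(\norm{e_t}^2)\,,
\end{equation}
which is \eqref{eq:primalvar} with $B=\Id-Q^{-1}H$.
For the Lasso, \eqref{eq:implicit} is affine near $\hb$, so there is no remainder.

If $X_\cS$ has a left inverse $X_\cS^\dagger$, then \eqref{eq:dualvar} holds with $A=X_\cS BX_\cS^\dagger$.
If the blocks are scalar, then $\Pi_j=0$, and $X_\cS B=AX_\cS$ for $A=\Id-X_\cS Q^{-1}X_\cS^\top D$.
Moreover, the last sum in \eqref{eq:split} vanishes once the signs are identified.
So $\eps_t\le\norm{X_\cS e_t}^2/(2\gamma)$, and \eqref{eq:tail} turns the remainder of \eqref{eq:primalvar} into that of \eqref{eq:dualvar}.
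\end{proof}

\begin{remark}[Multitask Lasso]
With $q$ tasks, \citet[Sec.~4.2]{Massias20} observe that the linearized update is not a left multiplication of the $n\times q$ matrix of fitted values.
In \eqref{eq:dualvar}, $A$ acts on all $nq$ entries at once.
This is enough for extrapolation, whose coefficients are scalars.
The next result uses only \eqref{eq:primalvar}, so it also covers linearly dependent active features.
\end{remark}

\subsection{Extrapolated dual points}

The dual of \eqref{pb} maximizes $\cD(\theta)=-F^*(-\lambda\theta)$ subject to $\max_j\norm{X_j^\top\theta}\le1$, where $F^*$ is the convex conjugate of $F$.
Any $r\in\bbR^n$ gives a feasible point
\[
\theta(r)=-\nabla F(r)\big/\max\big(\lambda,\ \max_j\norm{X_j^\top\nabla F(r)}\big)\,,
\]
and $\cD(\theta(X\hb))=\hP$.
Under Assumption~\ref{ass:smooth}, the range of $\nabla F$ is open, so $\nabla F(X\hb)$ is interior to the domain of $F^*$.
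Hence $r\mapsto\cD(\theta(r))$ is Lipschitz near $X\hb$.
By \eqref{eq:tail}, the usual choice $r=X\beta^{(t)}$ guarantees a duality gap $O(\sqrt{\eps_t})$, where $\eps_t=\cP(\beta^{(t)})-\hP$.
Extrapolation removes the square root.
The argument is the classical one for second order accuracy of vector extrapolation \citep{Jbilou91}, combined with the regularization of \citet{Scieur16}.

\begin{corollary}\label{cor:gap}
In the setting of Proposition~\ref{prop:var}, fix $K\ge\dim e_t$.
Let $U$ have columns $\beta^{(t+k+1)}-\beta^{(t+k)}$ for $0\le k\le K$.
Let $c$ minimize $\norm{Uc}^2+\norm U^4\norm c^2$ subject to $\one^\top c=1$, and put $r_{\mathrm{acc}}=\sum_{k=0}^Kc_kX\beta^{(t+k)}$. Then
\[
\cP(\beta^{(t)})-\cD(\theta(r_{\mathrm{acc}}))=O(\eps_t)\,.
\]
\end{corollary}

\begin{proof}
Take $t$ large, and let $a=\norm{e_t}$. If $a=0$, the iterates are constant and there is nothing to prove.
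We have $\norm{e_{t+k}}=O(a)$ for $k\le K+1$, so $\norm U=O(a)$.
Conversely, \eqref{eq:tail} and \eqref{eq:eb} give $\norm{e_{t+1}}=O(\norm{e_{t+1}-e_t})$, so $a=O(\norm U)$.
The rows of $U$ outside $\cS$ are zero and we drop them. By \eqref{eq:linear}, for any vector $c$,
\begin{equation}\label{eq:Uc}
Uc=-Q^{-1}H\sum_kc_ke_{t+k}+O(a^2\norm c)\,.
\end{equation}

The matrix $B$ is the identity on $\Ker H$, so it induces a map on the quotient by $\Ker H$.
This map does not have the eigenvalue $1$.
Indeed, if $z=Q^{-1}He$ lies in $\Ker H$, then $z^\top Qz=z^\top He=0$, so $z=0$ and $He=0$.
Its characteristic polynomial can thus be scaled to $\sum_{k\le K}c_k^*x^k$ with $\one^\top c^*=1$, and $H\sum_kc_k^*B^k=0$.
By \eqref{eq:primalvar} and \eqref{eq:Uc}, $Uc^*=O(a^2)$.

Comparing the minimizer $c$ with $c^*$ gives $Uc=O(a^2)$ and $\norm c=O(1)$.
By \eqref{eq:Uc}, $H\sum_kc_ke_{t+k}=O(a^2)$.
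Since $\Ker H\subset\Ker X_\cS$, it follows that $r_{\mathrm{acc}}-X\hb=O(a^2)$, which is $O(\eps_t)$ by \eqref{eq:tail}.
We conclude by the Lipschitz continuity of $\cD\circ\theta$.
\end{proof}

\section*{Conclusion}

With a safe working set policy, PG and cyclic CD identify the signs of a solution of any sparse GLM in finite time, without non-degeneracy, uniqueness or an error bound.
For the usual losses, the VAR model and the extrapolated certificates follow, including for the multitask Lasso.
The guarantee cannot be transferred to plain CD, whose behavior on degenerate Lasso problems is undecidable.
Our results are theoretical and assume exact arithmetic.
The explicit identification time requires a unique solution, and Corollary~\ref{cor:gap} requires at least as many iterates as there are active coefficients.
We leave open what can be said beyond these two restrictions.

\end{document}
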